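# Leave-One-Out Asymptotics in Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical risk minimization for two-category classification, over a class of VC dimension $d$, with no assumptions on the distribution. The leave-one-out error is almost unbiased for the prediction error. It is used to remove the optimism of the training error, which can be of order $\sqrt{d/n}$. We prove that on a typical large sample it does not do so: for every distribution, it exceeds the training error by only $O_{\mathbf P}(d^2\log^2 n/n)$. When ties are broken by a fixed order, the number $N$ of additional errors satisfies $\mathbb E\sqrt N\le Cd\log n$. This is sharp in both $d$ and $n$.

The inequality also describes the minimizer itself. After a fraction $\varepsilon$ of the sample is redrawn, the minimizer is exactly the same, except with probability $O(\sqrt\varepsilon\,d\log n)$. Away from its minimum, the empirical risk grows at least like the square root of the distance.

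As an example, we consider threshold-based classifiers in the cube root setting. With the right number of thresholds, the excess risk is of order $n^{-2/3}$. If that number is chosen by leave-one-out, the excess risk is at least $n^{-1/2}$, up to a logarithmic factor.

**Keywords:** classification theory, cross-validation, cube root asymptotics, noise stability, threshold-based classifiers

## 1. Introduction

A fitted classifier tends to make fewer mistakes on its training set than on new data. Cross-validation is the usual way to measure the difference. In this paper we ask what it measures when the classifier is an empirical risk minimizer.

Let the sample $S$ consist of independent copies $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)\in\mathcal X\times\{-1,1\}$ with distribution $P$. Write $P_n$ for the empirical distribution. The loss, risk and empirical risk of a classifier $h$ are

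$$\ell_h(x,y):=\mathbb 1(h(x)\ne y),\qquad L(h):=P\ell_h,\qquad L_n(h):=P_n\ell_h .$$

Given a class $\mathcal H$, a *rule* assigns to each finite sample, measurably, a minimizer of the empirical risk over $\mathcal H$. Let $\tilde h$ be its output on $S$, and $\tilde h_{-i}$ its output when $Z_i$ is removed. Define

$$L_n^{\rm loo}:=\frac1n\sum_{i=1}^n\ell_{\tilde h_{-i}}(Z_i),\qquad N:=n\big[L_n^{\rm loo}-L_n(\tilde h)\big].$$

The mean of $L_n^{\rm loo}$ is the mean risk of the rule at sample size $n-1$. So on average, $N/n$ is the right correction to the training error.

In smooth parametric models the correction is also right on a typical sample, where it is equivalent to Akaike's (Stone, 1977). In linear regression it leads to asymptotically optimal model selection under suitable conditions (Li, 1987). Mohammadi and van de Geer (2005), using Kim and Pollard (1990), showed that classification has different asymptotics. Because the loss is an indicator, the empirical risk is locally a Brownian motion with drift, and the excess risk is of order $n^{-2/3}$. They keep the number of thresholds fixed, and stress that its choice matters in practice. Kearns et al. (1997) compare methods for making that choice.

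For general VC classes, Kearns and Ron (1999) proved that $N\ge0$, and their bound gives $N/n=O_{\mathbf P}(\sqrt{d\log n/n})$. Apart from the logarithm, we know of no better distribution-free bound. Related stability properties are studied by Kutin and Niyogi (2002) and Rubinstein and Simma (2012). Caponnetto and Rakhlin (2006) showed that in a Donsker class, the diameter of the set of $o(n^{-1/2})$-minimizers tends to zero, with a power rate under further assumptions. Nachum et al. (2025, 2026) study the mean squared error of cross-validation, with majority vote as the main example. Huang (2026) studies risk estimation under cube root conditions. Breiman (1996) observed empirically that leave-one-out works poorly for unstable procedures.

The mean of $N$ can be of order $\sqrt n$, so a first moment bound cannot improve on that order. We show that $N$ is nevertheless at most of order $d^2\log^2n$ in probability, for every class and every distribution. Whenever the mean is much larger than this, it is carried by rare samples.

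Section 2 contains the distribution-free results: the bound for $N$, the stability of the minimizer, and an extension to larger folds. In Section 3, we apply them to the threshold model of Mohammadi and van de Geer (2005). The theorems of Section 2 are proved in Section 4.

Throughout, $G$ is the distribution of $X$, and $F_0(x):=P(Y=1\mid X=x)$. Probabilities over the sample are written $\mathbf P$. The letters $c,C$ denote positive constants that may change from line to line. They are universal, except in Section 3, where they may depend on $P$.

## 2. Square Root Stability

Let $\mathcal H$ have VC dimension at most $d\geq1$, and let $n\ge2$. We make the usual measurability assumption: every member of $\mathcal H$ is a pointwise limit of a sequence from a fixed countable subclass $\mathcal H'$. Put

$$\Gamma:=1+\min\{d\log n,\ \log|\mathcal H|\}.$$

We measure distances by expected and observed numbers of disagreements,

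$$\rho(h,h'):=nG(h\ne h'),\qquad \rho_n(h,h'):=\#\{i:\ h(X_i)\ne h'(X_i)\}.$$

Fix an enumeration of $\mathcal H'$. Rank its members by their number of training errors, with ties broken by the enumeration. The *ordered rule* returns the first in this ranking. We write $\hat h$ and $\hat h_{-i}$ for its outputs, and call $i$ *pivotal* if $\hat h_{-i}\ne\hat h$. In that case, adding $Z_i$ moves $\hat h$ ahead of $\hat h_{-i}$, so

$$\ell_{\hat h}(Z_i)=0,\qquad \ell_{\hat h_{-i}}(Z_i)=1. \tag{1}$$

For the ordered rule, $N$ is therefore the number of pivotal observations.

Let us first indicate why $\sqrt N$ is the natural quantity. Take two equally good classifiers that disagree on $k$ observations. The difference of their error counts has standard deviation about $\sqrt k$, so they are nearly tied with probability about $k^{-1/2}$. When they are, about $k/2$ observations are pivotal. Hence $\mathbb EN$ is of order $\sqrt k$, while $\mathbb E\sqrt N$ is of order one.

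In a general class there are competitors at all distances from a leader that depends on the data. A union bound over them is useless. We will show that together they contribute only a multiple of $\Gamma$.

### 2.1 The Leave-One-Out Error

**Theorem 1** *For the ordered rule and every distribution $P$,*

$$\mathbb E\sqrt N\le C\Gamma .$$

Thus the correction $N/n$ is $O_{\mathbf P}(d^2\log^2n/n)$. This falls below the worst-case optimism $\sqrt{d/n}$ once $n$ exceeds $d^3$, up to logarithms. The bound on $\mathbb E\sqrt N$ cannot be improved.

**Proposition 2** *For every $d$, there are a class of VC dimension $d$ and a distribution such that, for $n\ge Cd^4$, the ordered rule satisfies*

$$\mathbf P(N\ge d^2)\ge c,\qquad \mathbb E\sqrt N\ge c\,d\log n .$$

**Proof** Let $X$ be uniform on $[0,d)$, and let $Y$ be an independent fair sign. On each block $[b-1,b)$, a classifier equals $-1$ to the left of a freely chosen threshold, and $1$ from there on. This class has VC dimension $d$.

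With probability at least $1/2$, every block contains at least $n/(2d)$ features. Condition on such features. In a block with $m$ observations, the error count as a function of the threshold is a simple random walk with $m$ steps. The blocks are independent.

Let $p_a\ge c(1+a)^{-1/2}$ be the probability that a simple random walk stays strictly positive for $a$ steps. For $1\le j\le m/2$, the first and last minimum are $2j$ steps apart with probability

$$\frac{4^{-j}}{j+1}\binom{2j}{j}\sum_{a=0}^{m-2j}p_a\,p_{m-2j-a}\ \ge\ cj^{-3/2}.$$

For $1\le t\le\sqrt{n/(16d)}$, they are therefore at least $4t^2$ steps apart with probability at least $c/t$.

If this occurs in some block, there is a minimizer $h\in\mathcal H'$ with $\rho_n(h,\hat h)\ge2t^2$. On half of these observations $h$ is wrong and $\hat h$ is right, and each of those is pivotal. Hence $\mathbf P(N\ge t^2)\ge c\min(1,d/t)$. Take $t=d$ for the first claim, and integrate over $t$ for the second. ■

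### 2.2 Resampling and Almost Minimizers

Obtain $S^\varepsilon$ from $S$ by replacing each observation, independently with probability $\varepsilon$, by a fresh draw from $P$.

**Theorem 3** *For the ordered rule, every $P$ and every $\varepsilon\in[0,1]$,*

$$\mathbf P\big(\hat h(S^\varepsilon)\ne\hat h(S)\big)\le C\Gamma\sqrt\varepsilon .$$

For fixed $d$, one may thus redraw $o(n/\log^2n)$ observations and, with probability tending to one, obtain the very same classifier. For two constant classifiers, this is the noise stability of majority vote. See Benjamini et al. (1999) and Peres (2004) for weighted majorities.

The factor $\Gamma$ is needed. Take all $2^d$ classifiers on $d$ equally likely points, with fair labels. By the central limit theorem, the probability in Theorem 3 tends to $1-(1-\pi^{-1}\arccos(1-\varepsilon))^d$. This is of order $\min(1,d\sqrt\varepsilon)$.

The next result is a margin condition for the empirical risk. It requires no such condition for the theoretical risk, whose minimizer need not even be unique.

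**Theorem 4** *For every $P$ and $t>0$, the following holds with probability at least $1-C\Gamma/t$. For every minimizer $\tilde h$ of $L_n$ and every $h\in\mathcal H$,*

$$L_n(h)-L_n(\tilde h)\ \ge\ \frac1t\sqrt{\frac{G(h\ne\tilde h)}{n}}-\frac1n . \tag{2}$$

So the classifiers within $\delta$ of the minimal empirical risk form a set of $L_2(G)$-diameter $O_{\mathbf P}\big(\Gamma(\sqrt n\,\delta+n^{-1/2})\big)$. This gives a rate in the theorem of Caponnetto and Rakhlin (2006) for all VC classes of classifiers.

### 2.3 Arbitrary Rules and Larger Folds

Split $\{1,\dots,n\}$ into $V$ fixed folds, each of size at most $2n/V$. Let $L_n^{\rm cv}$ be the average over $i$ of the loss at $Z_i$ of the classifier trained without the fold of $i$. Put $\Lambda:=\Gamma+\log n$.

**Theorem 5** *Let $n\ge4$. For every rule and every $P$, the following hold.*

*(i) We have $N\ge0$, and $\mathbf P(N\ge t^2)\le C\Gamma/t$ for all $t>0$.*

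*(ii) Let $4\le V\le n$ and $1\le t\le c\sqrt{V/\Lambda}$. With probability at least $1-C\Gamma/t$,*

$$0\le L_n^{\rm cv}-L_n(\tilde h)\le Ct^2\Lambda^2/n .$$

For fixed $d$, the cross-validation error is therefore the training error plus $O_{\mathbf P}(\log^4n/n)$ as soon as $V/\log^3n\to\infty$. We do not claim that the logarithmic factors in Theorem 5 are optimal.

## 3. Threshold-Based Classifiers

In this section, $\mathcal X=[0,1)$. We first fix the number of thresholds, and then let leave-one-out choose it.

### 3.1 A Fixed Number of Thresholds

Let $h_a$ start with the value $-1$ and change sign at $a_1<\dots<a_K$. Suppose that $F_0(0)<1/2$, and that $a\mapsto L(h_a)$ is continuous with a unique minimizer $a^*$, which is an interior point. Suppose that near each $a_k^*$, the function $F_0$ has a non-zero derivative and $G$ has a positive continuous density.

Under these conditions, Theorem 1 of Mohammadi and van de Geer (2005) states that

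$$t\mapsto n^{2/3}\big[L_n(h_{a^*+n^{-1/3}t})-L_n(h_{a^*})\big]$$

converges in distribution, uniformly on compact sets, to a process $\mathbb G$. This process is a sum over the coordinates of independent two-sided Brownian motions with positive parabolic drifts. Moreover, the estimated thresholds, centered and multiplied by $n^{1/3}$, converge to the minimizer of $\mathbb G$. Note that $\min\mathbb G<0$ almost surely.

**Corollary 6** *Under these conditions, every rule satisfies*

$$\liminf_{n\to\infty}n^{-1/3}\,\mathbb EN>0,\qquad N=O_{\mathbf P}(\log^2n),$$

*and*

$$n^{2/3}\big[L_n^{\rm loo}-L_n(h_{a^*})\big]\to^{\mathcal L}\min\mathbb G .$$

**Proof** The cited theorem gives $n^{2/3}[L_n(\tilde h)-L_n(h_{a^*})]\to^{\mathcal L}\min\mathbb G$. The last two claims then follow from Theorem 5(i). Since $\mathbb EL_n^{\rm loo}\ge L(h_{a^*})$, we have $\mathbb EN\ge n\,\mathbb E[L_n(h_{a^*})-L_n(\tilde h)]$. Fatou's lemma gives the first claim. ■

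The mean of $L_n^{\rm loo}-L_n(h_{a^*})$ is an excess risk, and so is non-negative. Yet the statistic is negative with probability tending to one. Leave-one-out reports that the fitted classifier beats the best classifier in the class.

### 3.2 Choosing the Number of Thresholds

Let $\mathcal H_K$ be the class of right continuous classifiers with at most $K$ jumps. It has VC dimension $K+1$. Take any rule for each $K$, with output $\tilde h_K$. Let $\hat K$ minimize the leave-one-out error over $1\le K\le K_{\max}$.

**Assumption A:** The density of $G$ is bounded away from zero and infinity. The Bayes classifier $h_0$ has $K_0\ge1$ thresholds $a_1^0,\dots,a_{K_0}^0$ in $(0,1)$. The function $|2F_0(x)-1|$ lies between two positive multiples of $\min_k|x-a_k^0|$.

This is the cube root situation. With $K=K_0$, the excess risk is $O_{\mathbf P}((\log n/n)^{2/3})$ by (3) below. Under differentiability, Mohammadi and van de Geer (2005) obtain the exact order $n^{-2/3}$.

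**Theorem 7** *Suppose Assumption A holds, and $n^{1/4}\le K_{\max}\le n/\log^4n$. Then, with probability tending to one,*

$$\hat K\ge c\,\frac{n^{1/4}}{\log^3n},\qquad L(\tilde h_{\hat K})-L(h_0)\ge c\,\frac{n^{-1/2}}{\log^4n}.$$

**Proof** Put $e_K:=L(\tilde h_K)-L(h_0)$ and $A_K:=n[L_n(h_0)-L_n(\tilde h_K)]$. The sequence $A_K$ is non-decreasing.

*Upper bound for $A_K$.* Assumption A gives

$$L(h)-L(h_0)=\int_{h\ne h_0}|2F_0-1|\,dG\ge c\,G(h\ne h_0)^2 .$$

Apply Lemma 8(c) of Section 4 to each class $\mathcal H_{\max(K,K_0)}$, with $x=2\log n$. With probability tending to one, for all $K\le K_{\max}$,

$$A_K\le-ne_K+C\sqrt{nK\log n}\;e_K^{1/4}+CK\log n . \tag{3}$$

Maximizing over $e_K$, we get

$$A_K\le Cn^{1/3}(K\log n)^{2/3}. \tag{4}$$

*Lower bound for $A_K$.* For $J\le K_{\max}$, let $w:=(J/n)^{1/3}$ and $m:=nw/J=w^{-2}$. Then $w\to0$ and $m\to\infty$, uniformly in $J$. Divide $[a_1^0,a_1^0+w)$ into $J$ equal intervals $I_j$, and put

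$$T_j:=-\sum_{i=1}^nY_i\,h_0(X_i)\,\mathbb 1(X_i\in I_j).$$

Reversing $h_0$ on the intervals with $T_j>0$ shows that $A_{K_0+J+1}\ge T:=\sum_j\max(T_j,0)$.

The variance of $T_j$ is of order $m$, and $|\mathbb ET_j|\le Cmw=C\sqrt m$. The Berry–Esseen theorem gives $\mathbf P(T_j\ge\sqrt m)\ge c$ for large $n$. So $\mathbb ET\ge cn^{1/3}J^{2/3}$.

Replacing one observation changes $T$ by at most $2$, and only if the old or new feature lies in $\bigcup_jI_j$. By the Efron–Stein inequality, $\operatorname{Var}T\le Cnw\le C(\mathbb ET)^2/J$. Thus $\mathbf P(T<\mathbb ET/2)\le C/J$.

Sum these probabilities over the powers of two $J\ge\frac14\log n$, and use the monotonicity of $A_K$. With probability tending to one,

$$A_K\ge cn^{1/3}K^{2/3}\quad\text{for all }\log n\le K\le K_{\max}. \tag{5}$$

*The selected model.* Write $N_K\geq0$ for the variable $N$ of the class $\mathcal H_K$. Then $\hat K$ maximizes $A_K-N_K$. Take $K_1:=\lfloor n^{1/4}/\log^2n\rfloor$. The constant in Theorem 5(i) is universal, so

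$$N_{K_1}=O_{\mathbf P}(K_1^2\log^2n)=o_{\mathbf P}(n^{1/3}K_1^{2/3}).$$

By (5), with probability tending to one,

$$A_{\hat K}\ge A_{K_1}-N_{K_1}\ge cn^{1/3}K_1^{2/3}.$$

Now (4) yields $\hat K\ge cK_1/\log n$, which is the first claim.

Finally, combine (3) and (5) at $K=\hat K$. Since $K\log n=o(n^{1/3}K^{2/3})$ uniformly in $K\le K_{\max}$, we obtain $e_{\hat K}\ge c(\hat K/n)^{2/3}/\log^2n$. The second claim follows. ■

Theorem 7 is a lower bound. We do not prove that leave-one-out selection attains the rate $n^{-1/2}$.

## 4. Proofs of Theorems 1, 3, 4 and 5

We begin with the standard facts that we need.

**Lemma 8** *(a) There is a finite set $\mathcal N\subset\mathcal H$ with $\log|\mathcal N|\le C\Gamma$, such that each $h\in\mathcal H$ has some $\bar h\in\mathcal N$ with $\rho(h,\bar h)\le1$.*

*(b) $\mathbb E\sup_h|L_n(h)-L(h)|\le C\sqrt{\Gamma/n}$.*

*(c) There is a random variable $\Xi=\Xi(S)\ge1$, with $\mathbf P(\Xi>C(\Gamma+x))\le e^{-x}$ for all $x>0$, such that for all $h,h'\in\mathcal H$,*

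$$\max\big\{|\rho_n-\rho|,\ n|(P_n-P)(\ell_h-\ell_{h'})|\big\}\le\sqrt{\Xi\min(\rho,\rho_n)}+\Xi .$$

*Here $\rho$ and $\rho_n$ are evaluated at $(h,h')$. In particular, $\mathbb E\Xi\le C\Gamma$ and $\rho\le2\rho_n+2\Xi$.*

Part (a) is trivial for a finite class with $\Gamma=1+\log|\mathcal H|$, and otherwise is the packing bound of Haussler (1995). Part (b) is the Vapnik–Chervonenkis inequality. Part (c) follows from their two relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). These are applied to the sets $\{\ell_h>\ell_{h'}\}$, which have at most $e^{C\Gamma}$ traces on $2n$ points.

The main new step is the next lemma. It replaces each classifier by a nearby randomized classifier, so that any two of these overlap by an amount matching the tie probability $k^{-1/2}$ of Section 2. The weights have the form of the exponential mechanism (McSherry and Talwar, 2007). Telescoping a log-volume over all scales is an idea familiar from metric embeddings (Fakcharoenphol et al., 2004).

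**Lemma 9** *There are functions $q_h:\mathcal X\times\{-1,1\}\to[0,1]$, $h\in\mathcal H'$, such that, with $u_h:=q_h-\ell_h$,*

$$nPu_h^2\le C\Gamma, \tag{6}$$

$$\mathbb E\sup_hn|(P_n-P)u_h|\le C\Gamma, \tag{7}$$

$$\sup_z|q_h(z)-q_{h'}(z)|\le1-\frac{c}{\sqrt{1+\rho(h,h')}} . \tag{8}$$

**Proof** For $f\in\mathcal N$ and $s\in[0,1]$, define a probability measure on $\mathcal N$ by

$$\pi_{f,s}(f'):=\frac{e^{-s^2\rho(f,f')}}{M_f(s)},\qquad M_f(s):=\sum_{f'\in\mathcal N}e^{-s^2\rho(f,f')} .$$

Put

$$Q_f:=\int_0^1\sum_{f'\in\mathcal N}\pi_{f,s}(f')\,\ell_{f'}\,ds,\qquad q_h:=Q_{\bar h}.$$

Fix $f$, and let $p_s(z):=\pi_{f,s}\{f':\ell_{f'}(z)\ne\ell_f(z)\}$. The losses are binary, so $|Q_f-\ell_f|=\int_0^1p_s\,ds$. Since $0\le p_s\le1$,

$$(Q_f-\ell_f)^2=2\int_0^1p_s\int_0^sp_r\,dr\,ds\le\int_0^12s\,p_s\,ds .$$

Also,

$$2s\,nPp_s=2s\sum_{f'}\pi_{f,s}(f')\rho(f,f')=-\frac{d}{ds}\log M_f(s).$$

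As $M_f(0)=|\mathcal N|$ and $M_f(1)\ge1$, we conclude that

$$nP(Q_f-\ell_f)^2\le\log|\mathcal N| . \tag{9}$$

Now write $u_h=(Q_{\bar h}-\ell_{\bar h})+(\ell_{\bar h}-\ell_h)$. Inequality (6) follows from (9) and $\rho(h,\bar h)\le1$.

The functions $Q_f-\ell_f$ are bounded by one. Bernstein's inequality, (9) and a union bound therefore give

$$\mathbb E\max_{f\in\mathcal N}n|(P_n-P)(Q_f-\ell_f)|\le C\log(2|\mathcal N|).$$

By Lemma 8(c), $n|(P_n-P)(\ell_{\bar h}-\ell_h)|\le2\Xi$ for all $h$. This proves (7).

For (8), let $r:=\rho(\bar h,\bar h')\le\rho(h,h')+2$. The triangle inequality, used in the numerator and the denominator, gives $\pi_{\bar h',s}\ge e^{-2s^2r}\pi_{\bar h,s}$. The total variation distance between these measures is thus at most $1-e^{-2s^2r}$. Hence

$$|q_h-q_{h'}|\le1-\int_0^1e^{-2s^2r}\,ds\le1-\frac{c}{\sqrt{1+r}} .\qquad ■$$

**Lemma 10** *For the ordered rule, let*

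$$W:=\sum_{i=1}^n\frac{\mathbb 1(\hat h_{-i}\ne\hat h)}{\sqrt{1+\rho(\hat h,\hat h_{-i})}} .$$

*Then $\mathbb EW\le C\Gamma$.*

**Proof** If $i$ is pivotal, then (1) and (8) give

$$u_{\hat h}(Z_i)-u_{\hat h_{-i}}(Z_i)=1+q_{\hat h}(Z_i)-q_{\hat h_{-i}}(Z_i)\ge\frac{c}{\sqrt{1+\rho(\hat h,\hat h_{-i})}} .$$

If $i$ is not pivotal, the left hand side is zero.

We sum over $i$ and take expectations. As in the usual stability argument (Bousquet and Elisseeff, 2002), the independence of $\hat h_{-i}$ and $Z_i$ gives $\mathbb Eu_{\hat h_{-i}}(Z_i)=\mathbb E\,Pu_{\hat h_{-i}}$. So

$$c\,\mathbb EW\le\mathbb E\,n(P_n-P)u_{\hat h}+\mathbb E\sum_{i=1}^n\big(Pu_{\hat h}-Pu_{\hat h_{-i}}\big).$$

The first term is at most $C\Gamma$, by (7). The sum has at most $N$ non-zero terms, and each is at most $C\sqrt{\Gamma/n}$, by (6). Finally, Lemma 8(b) at sample sizes $n-1$ and $n$ gives

$$\mathbb EN=n\,\mathbb E\big[L(\hat h_{-1})-\inf_hL(h)\big]+n\,\mathbb E\big[\inf_hL(h)-L_n(\hat h)\big]\le C\sqrt{n\Gamma}.$$

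So the second term is also at most $C\Gamma$. ■

**Proof of Theorem 1** Let $i$ be pivotal, and put $h:=\hat h_{-i}$. Consider any $j$ with $\ell_h(Z_j)=1$ and $\ell_{\hat h}(Z_j)=0$. By (1), removing $Z_j$ has the same effect on the error counts of $h$ and $\hat h$ as removing $Z_i$. It therefore puts $h$ ahead of $\hat h$, so $j$ is pivotal too.

Because $L_n(h)\ge L_n(\hat h)$, there are at least $\rho_n(h,\hat h)/2$ such $j$. Hence $\rho_n(h,\hat h)\le2N$, and by Lemma 8(c), $\rho(h,\hat h)\le4N+2\Xi$. This holds for every pivotal $i$, so

$$W\ge\frac{N}{\sqrt{1+4N+2\Xi}} .$$

If $N\ge\Xi$, the right hand side is at least $\sqrt{N/7}$. In all cases, then, $\sqrt N\le\sqrt7\,W+\sqrt\Xi$. Take expectations and apply Lemma 10. ■

**Proof of Theorem 3** The quantity $\mathbb E\sqrt N$ is a boundary measure of the type introduced by Talagrand (1993). We pass from it to noise stability by adapting a known semigroup argument; see Ledoux (1994) for Gaussian space, and Eldan et al. (2022) for related inequalities on the discrete cube.

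Let $\Phi(S)$ be the unit coordinate vector of $\ell_2(\mathcal H')$ indexed by $\hat h(S)$. Let $\Phi_{-i}$ be the one indexed by $\hat h_{-i}$. Then $\sum_i\|\Phi-\Phi_{-i}\|^2=2N$. Write $\mathbb E_i$ for integration over $Z_i$, and $\Delta_i:=I-\mathbb E_i$. We have

$$\varphi(\varepsilon):=\mathbf P\big(\hat h(S^\varepsilon)=\hat h(S)\big)=\mathbb E\Big\langle\Phi,\prod_j(I-\varepsilon\Delta_j)\Phi\Big\rangle .$$

Put $\Psi_i:=\Delta_i\prod_{j\ne i}(I-\varepsilon\Delta_j)\Phi$. Since $\mathbb E_i\Psi_i=0$, and $\Phi_{-i}$ does not depend on $Z_i$,

$$-\varphi'(\varepsilon)=\sum_i\mathbb E\langle\Phi,\Psi_i\rangle=\mathbb E\sum_i\langle\Phi-\Phi_{-i},\Psi_i\rangle . \tag{10}$$

Let $0<\varepsilon<1$, and let $\chi_i$ be the indicator that $Z_i$ is kept, standardized to mean zero and variance one. Given $S$, the vector $\Psi_i$ is the mean of $\Phi(S^\varepsilon)$ when $Z_i$ is kept, minus its mean when $Z_i$ is redrawn. That is,

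$$\Psi_i=\frac{\mathbb E[\chi_i\Phi(S^\varepsilon)\mid S]}{\sqrt{\varepsilon(1-\varepsilon)}} .$$

The $\chi_i$ are orthonormal and $\|\Phi\|=1$. Bessel's inequality therefore gives $\sum_i\|\Psi_i\|^2\le1/(\varepsilon(1-\varepsilon))$ for every $S$. By (10) and the Cauchy–Schwarz inequality,

$$|\varphi'(\varepsilon)|\le\frac{\mathbb E\sqrt{2N}}{\sqrt{\varepsilon(1-\varepsilon)}} .$$

Integrating from $\varphi(0)=1$, we find $1-\varphi(\varepsilon)\le\pi\sqrt\varepsilon\;\mathbb E\sqrt{2N}$. Now apply Theorem 1. ■

**Proof of Theorem 4** Define

$$\gamma(h):=n[L_n(h)-L_n(\hat h)],\qquad \Theta:=\max_{h\in\mathcal H}\frac{\sqrt{\rho_n(h,\hat h)}}{1+\gamma(h)} .$$

The ratio depends only on the values of $h$ on the sample, so the maximum is attained in $\mathcal H'$. We first show that

$$\mathbf P(\Theta\ge t)\le C\Gamma/t . \tag{11}$$

Let $b\ge1$ be a large universal constant. We may assume $t\ge2b$. Set $\varepsilon:=b^2/t^2$.

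Condition on a sample with $\Theta\ge t$ and $\Xi\le t/b$. Let $h$ attain the maximum, and put $k:=\rho_n(h,\hat h)$ and $v:=\ell_h-\ell_{\hat h}$. Then $k\ge t^2$ and $\gamma(h)\le\sqrt k/t$.

Let $U$ be the sum of $v$ over the observations of $S^\varepsilon$. Given $S$, its terms are independent and bounded by one. By Lemma 8(c),

$$\mathbb E[U\mid S]=\gamma(h)+\varepsilon n(P-P_n)v\le\frac{\sqrt k}{t}+2\varepsilon\,\Xi\sqrt k\le3\sqrt{\varepsilon k}.$$

Moreover,

$$\operatorname{Var}(U\mid S)\ge\varepsilon(1-\varepsilon)\sum_i\big(v(Z_i)-Pv\big)^2\ge\frac\varepsilon2\Big(k-\frac{\gamma(h)^2}{n}\Big)\ge\frac{\varepsilon k}{4}\ge\frac{b^2}{4}.$$

The mean is thus at most six standard deviations. For $b$ large enough, the Berry–Esseen theorem gives $\mathbf P(U<0\mid S)\ge c$.

If $U<0$, then $h$ beats $\hat h(S)$ on $S^\varepsilon$, so the minimizer changes. Theorem 3 therefore yields $\mathbf P(\Theta\ge t,\ \Xi\le t/b)\le C\Gamma/t$. Markov's inequality gives $\mathbf P(\Xi>t/b)\le C\Gamma/t$. This proves (11).

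Now let $\tilde h$ be any minimizer, so that $\gamma(\tilde h)=0$. By the triangle inequality, $\sqrt{\rho_n(h,\tilde h)}\le\Theta(2+\gamma(h))$ for all $h$. With Lemma 8(c), this gives

$$\sqrt{\rho(h,\tilde h)}\le\big(3\Theta+2\sqrt\Xi\big)\big(1+\gamma(h)\big).$$

The first factor is at most $t$ with probability at least $1-C\Gamma/t$. On that event, we have (2). ■

**Proof of Theorem 5** For a set $B$ of indices, let $\tilde h_{-B}$ and $\hat h_{-B}$ be the outputs of the given rule and of the ordered rule when $B$ is removed. If $h$ is any minimizer on that reduced sample, it makes no more errors there than $\hat h$. So

$$0\le\gamma(h)\le\sum_{i\in B}(\ell_h-\ell_{\hat h})(Z_i). \tag{12}$$

Summing over the folds gives the non-negativity in both parts.

Next we compare the two rules. In part (i), the folds are the singletons. For a fold $B$, put $R_B:=\rho(\tilde h_{-B},\hat h_{-B})$. The reduced sample has size at least $n/2$, so Theorem 4 gives $\mathbf P(R_B>x)\le C\Gamma/\sqrt x$. Define

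$$D_1(k):=\sum_B\sum_{i\in B}\mathbb 1\big(\tilde h_{-B}(X_i)\ne\hat h_{-B}(X_i),\ R_B\le k\big).$$

Both classifiers are independent of the observations in $B$. Therefore

$$\mathbb ED_1(k)=\sum_B\frac{|B|}{n}\,\mathbb E\big[R_B\mathbb 1(R_B\le k)\big]\le\int_0^k\frac{C\Gamma}{\sqrt x}\,dx\le C\Gamma\sqrt k . \tag{13}$$

*Part (i).* By (12), both $\tilde h_{-i}$ and $\hat h_{-i}$ have $\gamma\le1$. On the event (2), it follows that $R_{\{i\}}\le8t^2$ for all $i$. On this event,

$$N\le\#\{i:\hat h_{-i}\ne\hat h\}+D_1(8t^2).$$

By Theorem 1, (13) and Markov's inequality, each term reaches $t^2/2$ with probability at most $C\Gamma/t$.

*Part (ii).* Order each fold, and consider its non-empty initial segments. There are $n$ segments in all. Apply Lemma 8(c) to each of them and to the full sample. With probability at least $1-1/n$, all the variables $\Xi$ are at most $C\Lambda$. We work on this event, intersected with the event (2).

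Let $B$ be a segment, and let $h$ be a minimizer when $B$ is removed. Put $v:=\ell_h-\ell_{\hat h}$ and $r:=\rho(h,\hat h)$. Since $|B|/n\le2/V\le1/2$,

$$\sum_{i\in B}v(Z_i)\le|B|\,Pv+C\big(\sqrt{\Lambda r/V}+\Lambda\big)\le\frac{\gamma(h)}2+C\big(\sqrt{\Lambda r/V}+\Lambda\big).$$

Together with (12), this shows that $\gamma(h)$ and $\sum_{i\in B}v(Z_i)$ are both at most $C(\sqrt{\Lambda r/V}+\Lambda)$. By (2), $\sqrt r\le t(1+\gamma(h))$. If $t\le c\sqrt{V/\Lambda}$ with $c$ small enough, we conclude that

$$r\le Ct^2\Lambda^2,\qquad\sum_{i\in B}v(Z_i)\le C\Lambda . \tag{14}$$

Thus each fold contributes at most $C\Lambda$ to $n[L_n^{\rm cv}-L_n(\hat h)]$. Also, any two of the minimizers considered are within distance $k:=Ct^2\Lambda^2$ of each other.

It remains to count the folds that contribute at all. For each fold, start from the full sample and remove the members of the fold one at a time. Let $D_2(k)$ be the number of these $n$ removals at which the ordered minimizer changes and moves a distance at most $k$. Each removal is made from an i.i.d. sample of size between $n/2$ and $n$. By Lemma 10 and exchangeability, it is counted with probability at most $C\Gamma\sqrt k/n$. So $\mathbb ED_2(k)\le C\Gamma\sqrt k$.

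A fold $B$ contributes only if $\hat h_{-B}\ne\hat h$, or if $\tilde h_{-B}$ and $\hat h_{-B}$ disagree on $B$. On our event, there are thus at most $D_1(k)+D_2(k)$ contributing folds. This variable has mean at most $C\Gamma t\Lambda$, so it exceeds $t^2\Lambda$ with probability at most $C\Gamma/t$. Multiplying by the bound $C\Lambda$ in (14) completes the proof. ■
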